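# A threshold for the global convergence of BFGS updates that use function values, and the failure and repair of two-point collinear scaling algorithms

Claude

*Autonomous unpublished manuscript*

Collinear scaling algorithms, and many other variants of the BFGS method, use function values to replace the gradient difference by a vector $\mu g_{k+1}-\lambda g_k$. We ask when Powell's convergence theorem for convex functions survives this change. We assume strong Wolfe steps and coefficients that depend only on the step length and on the values and slopes at the ends of the step. Subject to mild bounds and to agreement with BFGS on quadratics, the answer is governed by one number $\chi$. The theorem survives if $\sup\chi<1$. It fails in three variables, even for a strongly convex function with Lipschitz gradient, if $\chi>1$ for a single admissible step with $0<\lambda<2\mu$. For continuous coefficients that ignore the step length, it therefore holds if and only if $\mu=\lambda$. On strongly convex $C^2$ functions, in contrast, it suffices that $\mu,\lambda\to1$ uniformly as the data become quadratic. The two-point algorithms of Sorensen and Ariyawansa can converge to a nonstationary point of a $C^\infty$ convex function. Among continuous, affinely invariant choices of the horizon made from the last step alone, exactly one retains Powell's theorem.

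*Key words:* Quasi-Newton methods, collinear scalings, conic approximations, modified secant equations, global convergence.

## 1. Introduction

Let $\mathcal F$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ that have bounded level sets and a gradient that is Lipschitz on bounded sets. Our problem is:

$$\text{Given } f\in\mathcal F \text{ and any } x_0,\ \text{generate } \{x_k\} \text{ with } f(x_k)\to\min f. \tag{1.1}$$

Powell [15] showed that the BFGS method with Wolfe line searches solves (1.1) for $C^2$ functions. His argument, streamlined by Byrd and Nocedal [6], needs only a Lipschitz gradient and also gives a rate; see Ding, Jin, Yang and Zhou [10].

The BFGS update makes no use of function values. Davidon [9] introduced collinear scalings and conic approximations in order to interpolate them as well. Sorensen [16, 17] and Ariyawansa [1] derived algorithms of this kind as extensions of quasi-Newton methods. Local superlinear convergence is proved in [1, 16], and [1] asks whether the global theory extends too. Ariyawansa and Begashaw [3] gave a positive answer for smooth uniformly convex functions, following [7] and using the line search criteria of [2].

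Put $g_k:=f'(x_k)$, $s_k:=x_{k+1}-x_k$ and $y_k:=g_{k+1}-g_k$. The derivation in [1] shows that the BFGS-related collinear scaling algorithm is an ordinary BFGS iteration with $y_k$ replaced by

$$r_k=\mu_kg_{k+1}-\lambda_kg_k. \tag{1.2}$$

Other ways of using function values lead to vectors of the same form [5, 20, 21, 22]. We study all *secant rules* (Definition 2.1), in which $\mu_k$ and $\lambda_k$ are computed from the step length $\alpha_k$ and from the values and slopes at the ends of the step. The decisive quantity is

$$\chi_k:=\frac{(\mu_k-\lambda_k)^2\,|g_k^{\mathrm T}s_k|}{\alpha_k\,s_k^{\mathrm T}r_k}. \tag{1.3}$$

Section 2 defines these rules and identifies the collinear scaling algorithms among them.

Section 3 contains two positive results. The first is that a rule with $\sup\chi<1$ solves (1.1). This is a modest variant of known arguments: Yuan [20] treats rules with $\mu=\lambda$, and Yuan and Byrd [21] impose a safeguard of this type. The second concerns strongly convex functions, and needs no bound on $\chi_k$. It suffices that $\mu_k$ and $\lambda_k$ stay within a fixed distance of 1, which depends on the condition number. Since $\|r_k\|^2/s_k^{\mathrm T}r_k$ may then be unbounded, the usual trace argument does not apply, and we use a Moreau envelope in the metric of the algorithm instead.

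Section 4 contains the main result, that the constant 1 is sharp. Suppose that a rule has $\chi>1$ and $0<\lambda<2\mu$ for just one admissible step. Then for $n\ge3$ it has a run that converges to a nonstationary point. The objective can be taken strongly convex with Lipschitz gradient, or convex and $C^p$ for any finite $p$. Hence a continuous rule that ignores $\alpha_k$ solves (1.1) if and only if $r_k$ is always parallel to $y_k$. For such rules, function values may change the length of the secant vector but not its direction.

Self-similar orbits were used for counterexamples to BFGS by Dai [8] and Mascarenhas [13] on nonconvex functions, and by Xie [19] on nonsmooth convex functions. We borrow that device. A counterexample for DFP is given in [12]. Our objectives differ from those in [8, 13, 19] in that the unmodified BFGS method minimizes them.

Section 5 returns to collinear scalings. The usual choice of horizon fails already in two variables, on a $C^\infty$ convex function, whatever update formula is used. We then find the one affinely invariant choice that solves (1.1), and show that it is superlinearly convergent under the usual local assumptions.

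We do not decide the case $\sup\chi=1$, or the case of step-length dependent rules with $\chi>1$ only where $0<\lambda<2\mu$ fails. Davidon's original algorithms, whose new horizon depends on the previous one, lie outside our class.

## 2. Secant rules and the collinear scaling algorithms among them

Norms are Euclidean. For a descent step put

$$a_k:=-g_k^{\mathrm T}s_k,\qquad \sigma_k:=\frac{g_{k+1}^{\mathrm T}s_k}{a_k},\qquad \tau_k:=\frac{f(x_k)-f(x_{k+1})}{a_k}.$$

Fix $0<c_1<\frac12$ and $c_1<c_2<1$. The strong Wolfe conditions read

$$\tau_k\ge c_1,\qquad |\sigma_k|\le c_2. \tag{2.1}$$

For $f\in\mathcal F$ they place $(\sigma_k,\tau_k)$ in

$$\mathcal D:=\{(\sigma,\tau):\ |\sigma|\le c_2,\ \tau\ge c_1,\ -\sigma<\tau<1\}.$$

If $f$ is quadratic along the step, then $\sigma_k+2\tau_k=1$.

**Definition 2.1.** A *secant rule* is a pair of real functions $\mu,\lambda$ of $(\sigma,\tau,\alpha)\in\mathcal D\times(0,\infty)$ such that $\mu$ is bounded, $\lambda+\mu\sigma$ has a positive lower bound, and $\mu=\lambda=1$ whenever $\sigma+2\tau=1$.

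**Iteration 2.2.**

Choose $x_0$ and a symmetric positive definite $B_0$. For $k=0,1,\dots$:

1. Choose $\alpha_k>0$ so that $s_k=-\alpha_kB_k^{-1}g_k$ satisfies (2.1), and set $x_{k+1}=x_k+s_k$.
2. Evaluate the rule at $(\sigma_k,\tau_k,\alpha_k)$ and form $r_k$ by (1.2).
3. Set $B_{k+1}=B_k-B_ks_ks_k^{\mathrm T}B_k/s_k^{\mathrm T}B_ks_k+r_kr_k^{\mathrm T}/s_k^{\mathrm T}r_k$.

A *run* is a sequence produced in this way. We consider only runs with $g_k\ne0$ for all $k$. We often omit the index $k$ and write $+$ for $k+1$. Put

$$H:=B^{-1},\qquad t:=\frac\alpha a=\frac1{g^{\mathrm T}Hg},\qquad \theta:=s^{\mathrm T}r=(\lambda+\mu\sigma)a>0.$$

Then

$$B_+=B-tgg^{\mathrm T}+\frac{rr^{\mathrm T}}\theta,\qquad H_+=\Big(I-\frac{sr^{\mathrm T}}\theta\Big)H\Big(I-\frac{rs^{\mathrm T}}\theta\Big)+\frac{ss^{\mathrm T}}\theta, \tag{2.2}$$

and

$$\chi=\frac{(\mu-\lambda)^2}{t\theta}=\frac{(\mu-\lambda)^2}{\alpha(\lambda+\mu\sigma)}. \tag{2.3}$$

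To see what $\chi$ measures, take a vector $e$ with $y^{\mathrm T}e=0$. By (2.2),

$$e^{\mathrm T}(B_+-B)e=(\chi-1)\,t\,(g^{\mathrm T}e)^2.$$

Thus $\chi>1$ means that the update adds curvature in directions along which no change of slope was observed.

The form (1.2) is forced by affine invariance when $r$ is computed from $s,g,g_+,\alpha$ and the two function values. Indeed, let $v$ be orthogonal to $g$ and $g_+$, and let $w\neq0$ be small and orthogonal to $s$. The change of variables $I+vw^{\mathrm T}$ fixes all these data. It must therefore fix $r$, and so $v^{\mathrm T}r=0$.

We now recall Algorithmic Schema 2.1 of [1]. When $\tau^2+\sigma>0$, put

$$\rho:=\sqrt{\tau^2+\sigma},\qquad \gamma:=1/(\tau+\rho).$$

The schema chooses a vector $b$ with $s^{\mathrm T}b\ne0$, defines the horizon vector $h_+$, and imposes $B_+s=r$, where

$$h_+=\frac{(1-\gamma)\,b}{\gamma\,s^{\mathrm T}b},\qquad r=\frac1\gamma\Big(g_+-\frac g\gamma+\frac a\gamma h_+\Big). \tag{2.4}$$

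(Our $\rho$ and $r$ are those of [1] divided by $a$ and $\gamma$ respectively.) The resulting conic approximation interpolates $f$ and $f'$ at both ends of the step. The search direction is $v_k=-H_kg_k$, and the horizon supplies the trial step length $1/(1+h_k^{\mathrm T}v_k)$. The algorithms analyzed in [1] take $b=g$.

Up to an irrelevant factor, the affinely invariant choices are

$$b=-g+\beta\,(g_++\sigma g). \tag{2.5}$$

Using $\gamma\sigma+1/\gamma=2\rho$, we find that (2.4) then has the form (1.2), with

$$\mu=\frac1\gamma+\frac{(1-\gamma)\beta}{\gamma^3},\qquad \lambda+\mu\sigma=\frac{2\rho}{\gamma^2},\qquad \mu-\lambda=\frac{1-\gamma}{\gamma^3}\big[(1+\sigma)\beta-(1+\gamma)\big]. \tag{2.6}$$

A Wolfe step need not have $\tau^2+\sigma>0$. We therefore fix $c_3\in(0,\frac14)$ and let

$$\mathcal D_c:=\{(\sigma,\tau)\in\mathcal D:\ \tau^2+\sigma\ge c_3\}.$$

This set is connected and contains $(0,\frac12)$. Given a bounded continuous function $\beta$ on $\mathcal D_c$, the associated *conic rule* uses (2.4)–(2.6) on $\mathcal D_c$, and uses $\mu=\lambda=1$, $h_+=0$ elsewhere. It is a secant rule. Since

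$$\frac1\gamma-1=\frac{\sigma+2\tau-1}{\rho+1-\tau}, \tag{2.7}$$

the numbers $\gamma-1$, $\mu-1$ and $\lambda-1$ are all $O(|\sigma+2\tau-1|)$ on $\mathcal D_c$.

## 3. Global convergence below the threshold and on strongly convex functions

Let $f\in\mathcal F$ and $\Omega:=\{x:f(x)\le f(x_0)\}$. There is an $L$ such that

$$\|y_k\|^2\le L\,s_k^{\mathrm T}y_k,\qquad f(x_k+d)\le f(x_k)+g_k^{\mathrm T}d+\tfrac L2\|d\|^2\quad\text{if } \|d\|\le\|g_k\|/L. \tag{3.1}$$

If $f'$ is globally Lipschitz, these are the standard inequalities with $L$ its Lipschitz constant. Otherwise their usual proofs apply with any $L\ge2\max_\Omega\|f'\|$ that is a Lipschitz constant on the unit neighborhood of $\Omega$. The letter $K$ denotes positive constants independent of $k$, whose value may change from line to line.

**Theorem 3.1.** *Let $f\in\mathcal F$. Every run with $\sup_k\chi_k<1$ satisfies $f(x_k)-\min f=O(1/k)$. If also $f-\min f\le K\|f'\|^2$ on $\Omega$, then $f(x_k)-\min f$ tends to zero r-linearly.*

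**Proof.** Choose $\epsilon>0$ with $(1+\epsilon)\sup\chi_k\le1-\epsilon$. Since $r=\mu y+(\mu-\lambda)g$, relations (2.3) and (3.1) give

$$\frac{\|r\|^2}\theta\le\Big(1+\frac1\epsilon\Big)\frac{\mu^2\|y\|^2}\theta+(1+\epsilon)\chi t\|g\|^2\le K+(1-\epsilon)t\|g\|^2.$$

Also $\det B_+/\det B=\theta/(ta^2)\ge1/(Kta)$. The positive function $\Psi(B):=\operatorname{tr}B-\ln\det B$ of [6] therefore satisfies

$$\Psi(B_+)-\Psi(B)\le K-\epsilon t\|g\|^2+\ln(t\|g\|^2)+\ln\frac a{\|g\|^2}\le K+\ln\frac a{\|g\|^2}.$$

Summing and using the arithmetic–geometric mean inequality, we obtain

$$\sum_{k<N}\frac{a_k}{\|g_k\|^2}\ge\frac NK. \tag{3.2}$$

We finish as in [10]. Put $E_k:=f(x_k)-\min f$, so that $E_k-E_{k+1}\ge c_1a_k$. Convexity gives $E_k\le K\|g_k\|$, and hence

$$1/E_{k+1}-1/E_k\ge a_k/(K\|g_k\|^2).$$

Under the additional hypothesis, $\ln(E_{k+1}/E_k)\le-a_k/(K\|g_k\|^2)$. Both conclusions now follow from (3.2). □

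For the next two results $f$ is strongly convex. Dividing $f$ and $B_0$ by a constant does not change a run, so we take the modulus of convexity to be 1. Then $L\ge1$ is a condition number. Suppose that

$$|\mu_k-1|\le\delta,\qquad |\lambda_k-1|\le\delta,\qquad\text{where } \delta\le(1-c_2)/4. \tag{3.3}$$

Until the end of the proof of Theorem 3.3, $K$ depends only on $L$, $c_1$ and $c_2$. We have $s^{\mathrm T}y=(1+\sigma)a$ and $\lambda+\mu\sigma\ge(1-c_2)/2$. Hence any two of the numbers $a$, $\theta$, $\|s\|^2$, $\|y\|^2$ are within a factor $K$ of each other.

By (2.3), $\chi_k\le K\delta^2/\alpha_k$. The first task is thus to show that small step lengths are rare. We use an identity for the inverse matrix. Identities of a similar kind for exact line searches go back to Powell [14].

**Lemma 3.2.** *If (3.3) holds for all $k$, then $\sum_{k<N}1/\alpha_k\le KN+O(1)$ as $N\to\infty$.*

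**Proof.** Let $u:=s/a=-tHg$ and $P:=H-uu^{\mathrm T}/t$. Then $P$ is positive semidefinite and $Pg=0$. Put

$$\tilde u:=\frac\mu\lambda u,\qquad \kappa:=1+g_+^{\mathrm T}\tilde u=\frac\theta{\lambda a},\qquad U:=I-\frac{\tilde ug_+^{\mathrm T}}\kappa,\qquad \tilde H:=P+\frac{\kappa^2ss^{\mathrm T}}\theta.$$

We have $(I-sr^{\mathrm T}/\theta)u=0$, $(I-sr^{\mathrm T}/\theta)P=UP$ and $Us=s/\kappa$. So (2.2) reads $H_+=U\tilde HU^{\mathrm T}$.

Let $z:=\tilde Hg_+$ and $\zeta:=g_+^{\mathrm T}z$. Since $U^{\mathrm T}g_+=g_+/\kappa$,

$$t_+=\kappa^2/\zeta,\qquad u_+=-\kappa Uz/\zeta=\tilde u+w,\qquad\text{where } w:=-\kappa z/\zeta.$$

Therefore $P_+=U(\tilde H-zz^{\mathrm T}/\zeta)U^{\mathrm T}$. The middle factor annihilates $g_+$, so $U$ may be omitted:

$$P_+=P+\frac{\kappa^2ss^{\mathrm T}}\theta-\frac{ww^{\mathrm T}}{t_+}.$$

Taking traces and summing gives

$$\sum_{k<N}\|w_k\|^2/t_{k+1}\le\operatorname{tr}P_0+KN. \tag{3.4}$$

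Next, $g_+^{\mathrm T}w=-\kappa$ and $g^{\mathrm T}w=\sigma at_+/\lambda$. It follows that

$$\kappa\le\|y\|\,\|w\|+at_+/\lambda.$$

Since $\kappa\ge1/K$, either $at_+\ge1/K$ or $1/a\le K\|w\|^2$. In both cases

$$\frac1{at_+}\le K\Big(1+\frac{\|w\|^2}{t_+}\Big).$$

Finally,

$$\frac1{\alpha_+}=\frac1{a_+t_+}\le\frac{K\|u_+\|^2}{t_+}\le\frac K{t_+}\Big(\frac1a+\|w\|^2\Big)\le K\Big(1+\frac{\|w\|^2}{t_+}\Big),$$

and (3.4) completes the proof. □

**Theorem 3.3.** *Let $f\in\mathcal F$ be strongly convex, with modulus normalized to 1. There is a $\delta>0$, depending only on $L$, $c_1$ and $c_2$, such that every run satisfying (3.3) for all large $k$ converges r-linearly to the minimizer.*

**Proof.** Discard finitely many steps so that (3.3) always holds. Let $\eta\in(0,1]$ be a constant to be chosen below, and require $\delta^2\le\eta$. For positive semidefinite $A$ define

$$G(A,x):=f(x)-\min_d\big\{f(x+d)+\tfrac\eta2d^{\mathrm T}Ad\big\}.$$

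Write

$$G:=G(B,x),\qquad M:=I+\eta B,\qquad \Gamma:=g^{\mathrm T}M^{-1}g,\qquad \varphi:=\eta t\Gamma.$$

Strong convexity, and (3.1) with $d=-M^{-1}g/L$, give

$$\Gamma/(2L)\le G\le\Gamma/2. \tag{3.5}$$

Put $\Lambda:=G\det M$. Since $\|M\|\le\det M$, we have $\|g\|^2\le2L\Lambda$. It thus suffices to prove that $\Lambda_k\to0$ r-linearly.

*The determinant.* The matrix $C:=B-tgg^{\mathrm T}$ is positive semidefinite, and $Cs=0$. For $M_C:=I+\eta C$ we have

$$\det M_C=(1-\varphi)\det M,\qquad g^{\mathrm T}M_C^{-1}g=\frac\Gamma{1-\varphi},\qquad 0<\varphi<1.$$

From $r=\mu y+(\mu-\lambda)g$ we get

$$\frac\eta\theta\,r^{\mathrm T}M_C^{-1}r\le K\eta+\frac{2\chi\varphi}{1-\varphi}.$$

Hence

$$\frac{\det M_+}{\det M}\le(1+K\eta)(1-\varphi+2\chi\varphi)\le\exp(K\eta-\varphi+2\chi). \tag{3.6}$$

Lemma 3.2 gives $\sum_{k<N}\chi_k\le K\eta N+O(1)$. Since $\det M_N\ge1$, (3.6) gives a bound of the same form for $\sum_{k<N}\varphi_k$. So there is a constant $K_1$, depending only on $L,c_1,c_2$, such that for all large $N$

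$$\sum_{k<N}\frac1{\alpha_k}\le K_1N,\qquad \sum_{k<N}(\chi_k+\varphi_k)\le K_1\eta N. \tag{3.7}$$

*The envelope.* Since $B_+-C$ is positive semidefinite and $Cs=0$,

$$G_+\le G(C,x_+)=G(C,x)-\tau a. \tag{3.8}$$

Let $d$ attain the minimum in $G(C,x)$. Its optimality condition and strong convexity give $-g^{\mathrm T}d\ge d^{\mathrm T}M_Cd$. By the Cauchy–Schwarz inequality, $|g^{\mathrm T}d|\le\Gamma/(1-\varphi)$. Using the same $d$ in $G(B,x)$, we find

$$G(C,x)\le G+\frac{\eta t}2(g^{\mathrm T}d)^2\le G+\frac{\varphi\Gamma}{2(1-\varphi)^2}.$$

Also $a/G\ge2a/\Gamma=2\eta\alpha/\varphi$. Therefore

$$\frac{G_+}G\le1+4L\varphi-\frac{2c_1\eta\alpha}\varphi\qquad\text{if } \varphi\le\tfrac12. \tag{3.9}$$

For the other steps we use a cruder bound. By (3.8), $G_+\le\frac12g^{\mathrm T}M_C^{-1}g$, and so $(1-\varphi)G_+\le LG$. Moreover $(\mu-\lambda)g_+=r-\lambda y$ and $r^{\mathrm T}M_+^{-1}r\le\theta/\eta$. Thus $(\mu-\lambda)^2\Gamma_+\le K\theta/\eta$, which by (2.3) and (3.5) gives $\chi\varphi G_+\le KG$. Together with (3.6), these two bounds show that

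$$\Lambda_+\le K\Lambda\quad\text{at every step.} \tag{3.10}$$

*Summation.* Use (3.6) and (3.9) when $\varphi\le\frac12$, and (3.10) otherwise. We obtain

$$\ln\frac{\Lambda_+}\Lambda\le K(\eta+\chi+\varphi)-\frac{2c_1\eta\alpha}\varphi\,\mathbf 1_{\{\varphi\le1/2\}}.$$

By (3.7), at least half of the indices $k<N$ have both $1/\alpha_k\le4K_1$ and $\varphi_k\le4K_1\eta$. If $\eta\le1/(8K_1)$, it follows that

$$\ln\frac{\Lambda_N}{\Lambda_0}\le\Big(K\eta-\frac{c_1}{16K_1^2}\Big)N$$

for all large $N$. Choose $\eta$ so small that the bracket is negative. □

**Corollary 3.4.** *Suppose that a secant rule has $\mu,\lambda\to1$ uniformly as $\sigma+2\tau\to1$, as every conic rule does. Then on every strongly convex $f\in C^2(\mathbb R^n)$, all its runs converge r-linearly to the minimizer.*

**Proof.** By (2.1), $\sum a_k<\infty$. Since $\|s_k\|^2\le Ka_k$, the steps tend to zero. Uniform continuity of $f''$ on $\Omega$ gives

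$$(\sigma+2\tau-1)\,a=\int_0^1(2\xi-1)\,s^{\mathrm T}f''(x+\xi s)s\,d\xi=o(\|s\|^2). \tag{3.11}$$

Hence $\mu_k,\lambda_k\to1$, and Theorem 3.3 applies. □

The next section shows that this corollary fails if strong convexity is weakened to convexity, or $C^2$ to a Lipschitz gradient.

## 4. Convergence to nonstationary points above the threshold

Fix a secant rule and a triple $(\sigma,\tau,\alpha)\in\mathcal D\times(0,\infty)$ at which

$$\chi>1,\qquad 0<\lambda<2\mu. \tag{4.1}$$

Until the end of the proof of Theorem 4.3, the symbols $\mu,\lambda,\chi$ denote the values at this triple. Put

$$q:=\frac\lambda\mu\in(0,2),\qquad \vartheta:=\frac{\lambda+\mu\sigma}{\mu-\lambda}\ne0.$$

Then

$$(1-q)(1+\vartheta)=1+\sigma,\qquad \chi\vartheta=(\mu-\lambda)/\alpha. \tag{4.2}$$

Fix a real $m\ge2$ such that $c:=\chi^{1-2/m}$ satisfies $1+\vartheta c\ne0$. This excludes at most one value of $m$, and by (4.2) it does not exclude $m=2$.

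The orbit lies in $\mathbb R^3$ and alternates between two kinds of step. A very short step has the data $(\sigma,\tau,\alpha)$ and multiplies the curvature of the model in the third variable by about $\chi$. A long step is an ordinary BFGS step with exact line search. After each pair the configuration recurs on a smaller scale, with the first two variables exchanged.

A hat denotes the first two components of a vector, or the leading $2\times2$ block of a matrix. Let $\Pi$ be the $2\times2$ matrix that exchanges the coordinates. We introduce a parameter $\varepsilon$ and six unknowns: a symmetric $2\times2$ matrix $P$, a scalar $v$, and a vector $w=(w_1,w_2,0)^{\mathrm T}$. With $\bar P:=\operatorname{diag}(P,0)$, define

$$
\begin{aligned}
&d:=e_1+e_3,\qquad u:=(1+\vartheta,\,v,\,-1)^{\mathrm T},\qquad U:=I-ud^{\mathrm T}/\vartheta,\\
&g_0:=e_3,\qquad g_1:=d-qe_1,\qquad g_2:=d+\varepsilon w,\\
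&H_0:=\bar P+\varepsilon uu^{\mathrm T},\qquad s_0:=\alpha\varepsilon u,\\
&H_1:=U\bar PU^{\mathrm T}+\frac{\varepsilon uu^{\mathrm T}}{\chi\vartheta^2},\qquad s_1:=-\frac{qH_1g_1}{g_1^{\mathrm T}H_1g_1},\\
&V:=I-\frac{s_1(g_2-g_1)^{\mathrm T}}q,\qquad H_2:=VH_1V^{\mathrm T}+\frac{s_1s_1^{\mathrm T}}q,\\
&z:=\frac u{\chi\vartheta}+H_1w,\qquad Q:=g_2^{\mathrm T}z,\qquad \nu:=Q^{1/m}.
\end{aligned}\tag{4.3}
$$

Since $d^{\mathrm T}u=\vartheta$, we have $Uu=0$, $U^{\mathrm T}d=0$ and $H_1g_2=\varepsilon z$. Let $T$ be the linear map

$$Tx:=\big(\nu\Pi\hat x,\ \ Q\,e_3^{\mathrm T}x-\nu\,\hat g_2^{\mathrm T}\Pi\hat x\big).$$

It satisfies $T^{\mathrm T}g_2=Qg_0$.

**Lemma 4.1.** *There are smooth functions $P,v,w$ of $\varepsilon$ near $0$, with $P$ positive definite, such that*

$$g_2^{\mathrm T}s_1=0,\qquad H_2=TH_0T^{\mathrm T}/Q. \tag{4.4}$$

*At $\varepsilon=0$ we have $s_1=e_1-e_3$ and $Q=1/\chi$.*

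**Proof.** Put $R:=H_2-\varepsilon Vzz^{\mathrm T}V^{\mathrm T}/Q$, and consider the six scalar equations

$$g_1^{\mathrm T}z=0,\qquad \nu\Pi\hat u=-\widehat{Vz},\qquad \frac{\nu^2}Q\,\Pi P\Pi=\hat R. \tag{4.5}$$

We first show that they imply (4.4). The first equation gives $g_2^{\mathrm T}s_1=0$. Hence $V^{\mathrm T}g_2=g_2$, $H_2g_2=\varepsilon Vz$ and $Rg_2=0$.

The vectors $Tu$ and $-Vz$ have the same first two components, and both have inner product $-Q$ with $g_2$. So they are equal. The symmetric matrices $T\bar PT^{\mathrm T}/Q$ and $R$ have the same leading block, and both annihilate $g_2$. So they are equal too. Thus

$$TH_0T^{\mathrm T}/Q=R+\varepsilon Vzz^{\mathrm T}V^{\mathrm T}/Q=H_2.$$

Now let $\varepsilon=0$ and let $P$ be positive definite. Then $H_1d=0$. Consequently $Q=1/\chi$ and $\nu^2/Q=c$, whatever the values of the unknowns. The matrix $\hat H_1=\hat UP\hat U^{\mathrm T}$ is positive definite, because

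$$\hat U=\begin{pmatrix}-1/\vartheta&0\\-v/\vartheta&1\end{pmatrix}.$$

Since $H_1g_1=-qH_1e_1$, all quantities in (4.3) are smooth near such a point, and

$$s_1=\frac{H_1e_1}{e_1^{\mathrm T}H_1e_1}=(1,\omega,-1)^{\mathrm T},\qquad \omega:=v-\frac{\vartheta P_{12}}{P_{11}},\qquad V=I-s_1e_1^{\mathrm T}.$$

It follows that

$$\hat R=\begin{pmatrix}0&0\\0&\det P/P_{11}\end{pmatrix}+\frac1q\begin{pmatrix}1&\omega\\ \omega&\omega^2\end{pmatrix}.$$

Because $\hat H_1$ is nonsingular, we may use $z_1,z_2$ as unknowns in place of $w_1,w_2$. The system (4.5) becomes

$$
\begin{gathered}
\nu v=0,\qquad cP_{22}=\frac1q,\qquad cP_{12}=\frac\omega q,\qquad cP_{11}=P_{22}-\frac{P_{12}^2}{P_{11}}+\frac{\omega^2}q,\\
qz_1=\frac1\chi,\qquad z_2=\omega z_1-\nu(1+\vartheta).
\end{gathered}
$$

It has a solution with $v=P_{12}=0$, $P_{22}=1/(cq)$ and $P_{11}=1/(c^2q)$. Order the unknowns as $v,P_{22},P_{12},P_{11},z_1,z_2$. The Jacobian at this solution is triangular, with diagonal

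$$\nu,\quad c,\quad c(1+\vartheta c),\quad c,\quad q,\quad 1.$$

It is nonsingular, and the implicit function theorem completes the proof. □

Take $\varepsilon\ge0$ small. Since $\chi>1$, the numbers $Q$, $\nu$ and $\eta:=Q/\nu$ all lie in $(0,1)$. Put

$$x_0=0,\quad x_1=s_0,\quad x_2=s_0+s_1,\qquad f_0=0,\quad f_1=-\tau\alpha\varepsilon,\quad f_2=f_1-q/2.$$

Extend these data to all integers $k$ by

$$x_{k+2}=x_2+Tx_k,\qquad f_{k+2}=f_2+Qf_k,\qquad g_{k+2}=QT^{-\mathrm T}g_k. \tag{4.6}$$

Every $g_k$ has third component 1, and $\hat g_{k+2}=\hat g_2+\eta\Pi\hat g_k$. The eigenvalues of $T$ are $\pm\nu$ and $Q$. So the data have limits $x_\infty,f_\infty,g_\infty$ as $k\to+\infty$, and $g_\infty\neq0$.

To interpolate them by a convex function we need lower bounds for

$$D(l,k):=f_l-f_k-g_k^{\mathrm T}(x_l-x_k).$$

**Lemma 4.2.** *For each sufficiently small $\varepsilon>0$ there is a $\delta>0$ such that*

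$$D(l,k)\ge\delta Q^j\quad\text{for all } k\ne l,\qquad\text{where } j:=\lfloor\min(k,l)/2\rfloor. \tag{4.7}$$

**Proof.** By (4.6), $D(l+2,k+2)=QD(l,k)$. So we may assume that the smaller index is 0 or 1. By (4.2), $g_1^{\mathrm T}u=\sigma$, and hence

$$D(1,0)=(1-\tau)\alpha\varepsilon>0,\qquad D(0,1)=(\tau+\sigma)\alpha\varepsilon>0.$$

It remains to bound $D(l,k)$ and $D(k,l)$ for $k\in\{0,1\}$ and $l\in\{2J,2J+1\}$, $J\ge1$. The recursions for $x_l$, $f_l$ and $\hat g_l$ have spectral radius less than 1. So these data depend continuously on $\varepsilon$, uniformly in $l\ge0$. It therefore suffices to find a bound at $\varepsilon=0$ that is uniform in $J$.

Let $\varepsilon=0$ and $E_j:=\Pi^j\hat e_1$. Then $x_{2j+1}=x_{2j}$, $f_{2j+1}=f_{2j}$, and

$$\hat x_{2j+2}-\hat x_{2j}=\nu^jE_j,\qquad \hat g_{2j+2}-\hat g_{2j}=\eta^jE_j,\qquad \hat g_{2j+1}-\hat g_{2j}=(1-q)\eta^jE_j.$$

Also $D(2,0)=1-q/2$. For any $g$ with third component 1 it follows that

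$$A_j(g):=f_{2j+2}-f_{2j}-g^{\mathrm T}(x_{2j+2}-x_{2j})=Q^j\Big(1-\frac q2\Big)-\nu^jE_j^{\mathrm T}(\hat g-\hat g_{2j}).$$

In terms of these quantities,

$$D(l,k)=\sum_{j=0}^{J-1}A_j(g_k),\qquad D(k,l)=-\sum_{j=0}^{J-1}A_j(g_l).$$

Put $\delta_0:=\min(q/2,\,1-q/2)>0$. In the first sum, $A_0(g_0)=1-q/2$ and $A_0(g_1)=q/2$. The later terms are positive, since $\hat g_k\le\hat e_1\le\hat g_{2j}$ componentwise for $j\ge1$. In the second sum,

$$E_j^{\mathrm T}(\hat g_l-\hat g_{2j})\ge\eta^j\big(1+\min(1-q,0)\big),$$

so that $-A_j(g_l)\ge\delta_0Q^j$. Thus $D(l,k)$ and $D(k,l)$ are both at least $\delta_0$. □

**Theorem 4.3.** *Let $n\ge3$, and suppose that a secant rule satisfies (4.1) at some $(\sigma,\tau,\alpha)\in\mathcal D\times(0,\infty)$. Then there is an $f\in\mathcal F$ on which a run converges to a nonstationary point. The function can be chosen to be either*

(i) *strongly convex with a globally Lipschitz gradient, or*

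(ii) *of class $C^p$, for any prescribed finite $p$.*

*If $\sigma=0$, every step of the run ends at the unique minimizer of $f$ on its search line.*

**Proof.** It suffices to treat $n=3$. Further variables can be added with a separate quadratic term and a block diagonal $B_0$. Fix a small $\varepsilon>0$.

*The run.* Suppose that $f(x_k)=f_k$ and $f'(x_k)=g_k$ for $k\ge0$. The matrix $H_0$ is positive definite and $s_0=-\alpha H_0g_0$. The first step has $a_0=\alpha\varepsilon$ and data $(\sigma,\tau,\alpha)$. Thus

$$r_0=(\mu-\lambda)d,\qquad \theta_0=(\mu-\lambda)\vartheta\alpha\varepsilon.$$

By (4.2), the update (2.2) produces the matrix $H_1$ of (4.3).

The second step is a positive multiple of $-H_1g_1$. It has $a_1=q$, $\sigma_1=0$ and $\tau_1=\frac12$. So the rule gives $r_1=g_2-g_1$, and the update produces $H_2$. Both steps satisfy (2.1).

Iteration 2.2 is invariant under the substitution

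$$x\mapsto x_2+Tx,\qquad f\mapsto f_2+Qf,\qquad g\mapsto QT^{-\mathrm T}g,\qquad H\mapsto THT^{\mathrm T}/Q.$$

By (4.4), (4.6) and induction, $\{x_k\}_{k\ge0}$ is a run. Its limit has gradient $g_\infty\ne0$. It remains to construct $f$.

*Case* (i). Take $m=2$, so that $\nu=\eta=\sqrt Q$. For $k,l\ge0$ and $j$ as in (4.7),

$$\|x_k-x_l\|^2+\|g_k-g_l\|^2\le KQ^j.$$

For small $\kappa>0$ put $\tilde f_k:=f_k-\frac\kappa2\|x_k\|^2$ and $\tilde g_k:=g_k-\kappa x_k$. By (4.7) there is an $L_0$ with

$$\tilde f_l-\tilde f_k-\tilde g_k^{\mathrm T}(x_l-x_k)\ge\frac{\|\tilde g_l-\tilde g_k\|^2}{2L_0},\qquad k,l\ge0. \tag{4.8}$$

This is the interpolation condition of [4, 18], and we recall the construction. The function

$$\phi(g):=\sup_{l\ge0}\Big\{g^{\mathrm T}x_l-\tilde f_l+\frac{\|g-\tilde g_l\|^2}{2L_0}\Big\}$$

is finite and strongly convex. By (4.8), the supremum at $g=\tilde g_k$ is attained for $l=k$, and so $x_k\in\partial\phi(\tilde g_k)$. The conjugate $\phi^*$ is therefore convex with Lipschitz gradient, and has value $\tilde f_k$ and gradient $\tilde g_k$ at $x_k$. Take $f(x):=\phi^*(x)+\frac\kappa2\|x\|^2$.

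*Case* (ii). Take $m>\max(p,2)$ and put $\xi_k:=\hat x_k-\hat x_\infty$, so that $\xi_{k+4}=\nu^2\xi_k$. We seek a convex function on $\mathbb R^2$ with value $D(k,\infty)$ and gradient $\hat g_k-\hat g_\infty$ at $\xi_k$, for all $k\in\mathbb Z$.

Subtract from these data the value and gradient of $\kappa\|\xi\|^m$ at $\xi_k$. Let $\ell_k$ be the affine function with the resulting value and gradient. Since $\nu^m=Q$,

$$\ell_{k+4}(\nu^2\xi)=Q^2\ell_k(\xi),\qquad \|\ell_k'\|\le K\eta^{\lfloor k/2\rfloor}.$$

For small $\kappa>0$, (4.7) and its limit as one index tends to $+\infty$ give

$$\ell_l(\xi_l)-\ell_k(\xi_l)\ge\tfrac\delta2Q^{\lfloor\min(k,l)/2\rfloor}\quad(k\neq l),\qquad \ell_k(0)\le-\tfrac\delta2Q^{\lfloor k/2\rfloor}.$$

Because $\eta>Q$, for fixed $\xi$ we have $\ell_k(\xi)\to-\infty$ as $k\to-\infty$. Also $\ell_k(\xi)\to0$ as $k\to+\infty$. So $W_0:=\sup_k\ell_k$ is finite and convex, and $W_0(\nu^2\xi)=Q^2W_0(\xi)$.

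Let $0\le l\le3$ and $k\ne l$. Then $\ell_l-\ell_k$ is at least $K^{-1}\max(1,Q^{\lfloor k/2\rfloor})$ at $\xi_l$, and its gradient has norm at most $K\max(1,Q^{\lfloor k/2\rfloor})$. Hence $W_0=\ell_l$ near $\xi_l$. By scaling, there is an $\epsilon_0\in(0,1)$ such that, for every $l\in\mathbb Z$, $W_0=\ell_l$ on the disc of radius $\epsilon_0\|\xi_l\|$ about $\xi_l$.

We smooth $W_0$ as one smooths support functions. Identify $\mathbb R^2$ with $\mathbb C$. Let $\psi$ be a smooth, even probability density supported in $|\zeta|<\epsilon_0/2$, and put

$$W(\xi):=\int W_0\big((1+\zeta)\xi\big)\,\psi(\zeta)\,d\zeta.$$

This function is convex and equals $\ell_k$ near each $\xi_k$. The substitution $\xi'=(1+\zeta)\xi$ shows that it is $C^\infty$ for $\xi\ne0$. Since $W(\nu^2\xi)=\nu^{2m}W(\xi)$, its derivatives of order $i$ are $O(\|\xi\|^{m-i})$. Thus $W\in C^p(\mathbb R^2)$. Take

$$f(x):=f_\infty+g_\infty^{\mathrm T}(x-x_\infty)+W(\hat x-\hat x_\infty)+\kappa\|\hat x-\hat x_\infty\|^m+Z(x),$$

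where $Z$ is smooth and convex, grows quadratically, and vanishes on a ball containing the run.

In both cases $f$ is strictly convex on every search line; in case (ii) this is because $\hat s_k\ne0$. The last assertion follows. □

**Corollary 4.4.** *Let $n\ge3$, and let $\mathcal D_0\subseteq\mathcal D$ be connected and contain $(0,\frac12)$. Consider a secant rule that does not depend on $\alpha$, is continuous on $\mathcal D_0$, and has $\mu=\lambda$ outside $\mathcal D_0$. The following are equivalent.*

(a) *Every run on every $f\in\mathcal F$ has $f(x_k)\to\min f$.*

(b) *The same holds for every strongly convex $f$ with Lipschitz gradient.*

(c) *The same holds for every $f\in\mathcal F\cap C^p$, for some finite $p$.*

(d) *$\mu=\lambda$ on $\mathcal D$.*

**Proof.** If (d) holds, then $\chi=0$ and Theorem 3.1 gives (a). Clearly (a) implies (b) and (c).

Suppose that (d) fails. The subset of $\mathcal D_0$ on which $\mu=\lambda$ is nonempty, proper and relatively closed. By connectedness, it contains a limit of points at which $\mu\ne\lambda$. At that limit $\mu=\lambda>0$, because $\lambda+\mu\sigma>0$. So at some nearby point $\mu\ne\lambda$ and $0<\lambda<2\mu$. By (2.3), $\chi>1$ there when $\alpha$ is small. Theorem 4.3 now contradicts both (b) and (c). □

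When $\sigma=0$ and the rule ignores $\alpha$, the failure extends to every positive definite member of the Broyden family, including DFP. This is Dixon's argument [11]. After an exact line search, such a member differs from the BFGS matrix by a multiple of $g_+g_+^{\mathrm T}$. That term changes neither the next search direction nor $B_+-t_+g_+g_+^{\mathrm T}$.

As an example outside the conic family, Zhang and Xu [22] study

$$r=y+\frac{3(\sigma+2\tau-1)\,a}{s^{\mathrm T}b}\,b$$

with a free vector $b$. The choice $b=y$ has $\mu=\lambda$. The choice $b=g$ has $\mu=1$ and $\lambda=1+3(\sigma+2\tau-1)$. It therefore fails under any safeguard that is inactive for all $(\sigma,\tau)$ near $(0,\frac12)$.

## 5. Failure of the usual horizon and convergence of a new one

For the usual choice $b_k=g_k$, two variables are enough and the update formula is irrelevant. The same is true for $b_k=s_k$, which minimizes $\|h_{k+1}\|$ and is not affinely invariant.

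**Theorem 5.1.** *Let $b_k=g_k$ for all $k$, or $b_k=s_k$ for all $k$. There are a function $f\in\mathcal F\cap C^\infty(\mathbb R^2)$, a point $x_0$ and a symmetric positive definite $B_0$ with the following property. If line searches are exact, and each $B_{k+1}$ is any symmetric positive definite matrix with $B_{k+1}s_k=r_k$ for $r_k$ as in (2.4), then $\{x_k\}$ converges to a nonstationary point.*

**Proof.** Put $p_0=\delta_0=1$ and $p_{k+1}=p_k-\delta_k$, where in the two cases respectively

$$\delta_{k+1}=\frac{\delta_k}3\qquad\text{or}\qquad \delta_{k+1}=\frac{\delta_k}{2-\delta_kp_{k+1}/(1+p_{k+1}^2)}.$$

In both cases $0<\delta_{k+1}\le\frac23\delta_k$. Let $\xi_k:=1/(k+1)$ and $d_k:=\xi_k-\xi_{k+1}$.

Choose a smooth increasing bijection $\phi$ of $[0,1]$ with $\int_0^1\phi=\frac14$, all of whose derivatives vanish at 0 and 1. Define $W$ by

$$W'(\xi)=p_{k+1}+\delta_k\,\phi\big((\xi-\xi_{k+1})/d_k\big),\qquad \xi_{k+1}\le\xi\le\xi_k,$$

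and continue $W'$ by constants outside $(0,1]$. Since $\delta_kd_k^{-i}\to0$ for every $i$, the convex function $W$ is $C^\infty$.

Let $x_0=(1,0)^{\mathrm T}$ and $s_k=d_k(-1,p_{k+1})^{\mathrm T}$. The points $x_k$ converge. Put $f(\xi,\zeta):=\zeta+W(\xi)+Z(\xi,\zeta)$, with $Z$ as in the proof of Theorem 4.3. Then

$$g_k=(p_k,1)^{\mathrm T},\qquad a_k=d_k\delta_k,\qquad \sigma_k=0,\qquad \tau_k=\tfrac14,\qquad \gamma_k=2.$$

Moreover $x_{k+1}$ is the unique minimizer of $f$ on the line through $x_k$ along $s_k$. By (2.4),

$$2r_k=g_{k+1}-\frac{g_k}2-\frac{a_kb_k}{4s_k^{\mathrm T}b_k}=\frac{\delta_k}{4\delta_{k+1}}\,g_{k+2}.$$

The last equality holds because both sides have the same second component, and both have inner product $a_k/4$ with $s_k$.

Choose $B_0$ with $B_0s_0=-g_0$. For $k\ge0$, the direction $v_{k+1}=-B_{k+1}^{-1}g_{k+1}$ satisfies

$$r_k^{\mathrm T}v_{k+1}=-s_k^{\mathrm T}g_{k+1}=0.$$

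It is thus a descent direction orthogonal to $g_{k+2}$, and so a positive multiple of $s_{k+1}$. By induction the algorithm generates $\{x_k\}$, along which $\|g_k\|\ge1$. □

Theorem 5.1 covers the DFP- and BFGS-related algorithms of [1] with exact line searches. By [1, Lemmas 2.2 and 2.4], it also covers Algorithm 6.1 of [16] and the algorithms of [17, pp. 154–156] with exact line searches. Their local superlinear convergence theory therefore has no global counterpart as general as Powell's theorem.

The freedom in $b_k$ that was left open in [1] is just enough to repair this.

**Theorem 5.2.** *Let $n\ge3$. A conic rule has $f(x_k)\to\min f$ for all runs on all $f\in\mathcal F$ if and only if, whenever $(\sigma_k,\tau_k)\in\mathcal D_c$ and $\gamma_k\ne1$, its vector $b_k$ is a multiple of*

$$y_k+\gamma_k\,(g_{k+1}+\sigma_kg_k). \tag{5.1}$$

*For this choice, in every dimension, $f(x_k)-\min f=O(1/k)$.*

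*Suppose in addition that $f''$ is Lipschitz near a minimizer $x_*$ and that $f''(x_*)$ is positive definite. Suppose also that the line search takes the step length $1/(1+h_k^{\mathrm T}v_k)$ whenever it is positive and satisfies (2.1). Then this step length is eventually always taken, and $x_k\to x_*$ q-superlinearly.*

**Proof.** By (2.6), $\mu=\lambda$ exactly when $\gamma=1$ or $\beta=(1+\gamma)/(1+\sigma)$. For this $\beta$, the vector (2.5) is (5.1) divided by $1+\sigma$. The first two assertions follow from Corollary 4.4, with $\mathcal D_0=\mathcal D_c$, and from Theorem 3.1.

Under the additional assumptions, $f-\min f\le K\|f'\|^2$ on $\Omega$. So Theorem 3.1 gives $\sum\|x_k-x_*\|<\infty$. The integral in (3.11) is now $O(\|s_k\|^3)$. By (2.7), $\gamma_k-1$, $\mu_k-1$ and $\lambda_k-1$ are $O(\|s_k\|)$ whenever the conic update is used. With $A:=f''(x_*)$ we obtain

$$\sum_k\frac{\|r_k-As_k\|}{\|s_k\|}<\infty.$$

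By [6, Theorem 3.2], this condition and $s_k^{\mathrm T}r_k>0$ imply that $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded and that

$$\|(B_k-A)v_k\|=o(\|v_k\|).$$

The boundedness gives $\|g_k\|\,\|s_k\|\le Ka_k\le K\|s_k\|^2$. Hence $\|g_k\|+\|g_{k+1}\|\le K\|s_k\|$. By (2.4) and (2.5), $\{h_k\}$ is bounded, and so $1/(1+h_k^{\mathrm T}v_k)\to1$.

Since $v_k=-A^{-1}g_k+o(\|g_k\|)$, the trial point is $x_*+o(\|x_k-x_*\|)$. Its data $(\sigma,\tau)$ therefore tend to $(0,\frac12)$. So the trial point satisfies (2.1) for all large $k$, and the convergence is q-superlinear. □
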